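\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A feasible Newton method for tensor $Z$-eigenvalue problems without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feasible Newton methods of Li, Bai and Xu converge globally and quadratically to a $Z$-eigenpair if the tensor is symmetric and a second order sufficient condition holds at the limit. Those authors asked for such a method for non-symmetric tensors. We give a randomized one, in which the eigenvalue can also be confined to a prescribed interval. It converges quadratically, with unit steplengths, whenever a nondegenerate eigenpair with eigenvalue in that interval exists. Our main result bounds the length of the global phase. For a Gaussian tensor of fixed order $m\ge3$ and dimension $n$, the quadratic phase begins within $n^{O(\log n)}$ iterations of polynomial cost, with probability arbitrarily close to one. The eigenvalue can be placed within $1/n$ of any target $\mu$ with $|\mu|\le c_m\sqrt n$.
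\end{abstract}

\section{Introduction}

Write $\R^{[m,n]}$ for the space of real tensors $\A=(a_{i_1\ldots i_m})$ of order $m\ge3$ and dimension $n\ge2$. No symmetry is assumed. Each such tensor defines a polynomial map $P_\A(x)=\A x^{m-1}$ of degree $p:=m-1$ by
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\]
Let $\mathbb B$ be the unit sphere of $\R^n$.

\begin{definition}[\cite{Lim,Qi}]
A pair $(x,\lambda)\in\mathbb B\times\R$ with $\A x^{m-1}=\lambda x$ is a $Z$-eigenpair of $\A$.
\end{definition}

Thus the $Z$-eigenvectors are the zeros on $\mathbb B$ of
\[
F(x)=P_\A(x)-\lambda(x)x,\qquad \lambda(x)=x^TP_\A(x).
\]

Most algorithms for one $Z$-eigenpair require symmetry, which makes $F$ a gradient field on $\mathbb B$. Examples are the shifted power method of Kolda and Mayo \cite{KM} and the trust region method of Hao et al.\ \cite{HCD}. Li, Bai and Xu \cite{LBX} gave two feasible Newton methods for symmetric tensors. Their main results (Theorems 2.7, 2.8 and 3.3 there) establish global convergence, a quadratic rate and eventual acceptance of the unit steplength, under the second order sufficient condition at the limit. They give no bound on the number of iterations, and they leave the non-symmetric case open. Later work on Newton-type methods, such as that of Rebjock and Boumal \cite{RB}, weakens the second order condition for minimization problems.

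Less is known without symmetry. Kuo et al.\ \cite{KLL} treated nonnegative tensors by continuation. Benson and Gleich \cite{BG} proposed a dynamical system, without a general guarantee of convergence. Nie and Zhang \cite{NZ} computed real eigenvalues by a semidefinite hierarchy. Chen et al.\ \cite{CHZ} computed all complex eigenpairs by homotopy, but there are exponentially many of them \cite{CS}. Breiding \cite{Br1} found one \emph{complex} eigenpair in average polynomial time. This does not yield a $Z$-eigenpair: for a real Gaussian tensor, the expected fraction of real eigenpairs is exponentially small \cite{Br2}. The closest real result is due to Montanari and Subag \cite{MS}. For bounded degrees, they solve $n-O(\sqrt{n\log n})$ centered homogeneous Gaussian equations in $n$ variables in polynomial time. The eigenvalue problem has no such excess of variables, and it contains the deterministic term $\lambda x$.

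We construct a feasible Newton method with the following properties.
\begin{itemize}
\item It converges globally and quadratically, with unit steplengths, for every tensor that has a nondegenerate $Z$-eigenvector (Theorem \ref{th:global}). The hypothesis of \cite{LBX} implies this condition. This qualitative part is elementary and rests on random restarts.
\item For a tensor with independent Gaussian entries, it computes a real eigenvector to accuracy $\delta$ in $n^{O(\log n)}+O(\log\log(1/\delta))$ iterations. The eigenvalue can be prescribed, up to $1/n$, in an interval of length proportional to $\sqrt n$, which is the scale of the whole $Z$-spectrum (Theorem \ref{th:main}).
\end{itemize}
The second property is the main result. We know of no earlier subexponential bound for computing a $Z$-eigenpair of such a tensor.

Section \ref{sec:method} presents the method and proves its convergence. Section \ref{sec:count} bounds the number of iterations, and Section \ref{sec:con} concludes.

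We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A vector, matrix or tensor is \emph{standard Gaussian} if its entries are independent $N(0,1)$ variables. Arithmetic is exact.

\section{A nonlinear equations based Newton method for general tensors}\label{sec:method}

Fix an open interval $\Lambda$ in which the eigenvalue is sought, and a target $\mu\in\Lambda$. Our merit function is
\[
\theta(x)=\tfrac12\|F(x)\|^2+\tfrac12\operatorname{dist}(\lambda(x),\Lambda)^2 .
\]
For $\Lambda=\R$ it is the residual function of \cite{LBX}.

\subsection{A local Newton method}

Let the columns of $U_x$ be an orthonormal basis of $x^\perp$, and put
\[
H(x)=U_x^TF'(x)U_x=U_x^T\big(P_\A'(x)-\lambda(x)I\big)U_x .
\]
Let $s(x)$ be the smallest singular value of $H(x)$. A $Z$-eigenvector $x$ is \emph{nondegenerate} if $s(x)>0$. Whenever $s(x)>0$, the feasible Newton step of \cite{LBX} is defined:
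\[
d=-U_xH(x)^{-1}U_x^TF(x),\qquad x(\alpha)=\frac{x+\alpha d}{\|x+\alpha d\|}.
\]

\begin{definition}
Let $L=2m^2\|\A\|_F$. A point $x\in\mathbb B$ is \emph{certified} if $s(x)>0$, if $\beta(x):=L\|F(x)\|/s(x)^2\le1/4$, and if $\Lambda$ contains every number within $L\|F(x)\|/s(x)$ of $\lambda(x)$.
\end{definition}

The next lemma is of Kantorovich type, cf.\ \cite{FS}.

\begin{lemma}\label{le:local}
Let $x_0$ be certified and $x_{j+1}=x_j(1)$. Then $\{x_j\}$ is well defined and converges $Q$-quadratically to a nondegenerate $Z$-eigenvector $\bar x$. All $\lambda(x_j)$ and $\lambda(\bar x)$ lie in $\Lambda$, and
\[
\|F(x_{j+1})\|\le\tfrac18\|F(x_j)\|,\qquad \|x_j-\bar x\|\le4^{-2^j}.
\]
\end{lemma}

\begin{proof}
Put $a=\|\A\|_F$, so that $\|H(x)\|\le ma\le L/6$. Suppose $\beta(x)\le1/4$ and write $d=tw$, with $w\in x^\perp$ a unit vector and $0\le t\le\|F(x)\|/s(x)<1$. Then $x(1)=c(\arctan t)$, where $c(\vartheta)=x\cos\vartheta+w\sin\vartheta$.

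For a unit vector $z\in x^\perp$, let $z(\vartheta)=z+(z^Tw)(c'(\vartheta)-w)$ be its parallel transport along $c$. The functions
\[
\lambda(c(\vartheta)),\qquad z(\vartheta)^TF(c(\vartheta)),\qquad z(\vartheta)^TF'(c(\vartheta))\tilde z(\vartheta)
\]
are trigonometric polynomials of degree at most $m$, bounded by $a$, $a$ and $ma$ respectively. By Bernstein's inequality, each differentiation multiplies these bounds by at most $m$. The second function has derivative $z^TF'(x)w$ at $0$, and $z^T(F(x)+tF'(x)w)=0$. Hence
\[
\|F(x(1))\|\le ma(t-\arctan t)+\tfrac12m^2at^2\le\tfrac12Lt^2 .
\]
The other two functions give $s(x(1))\ge s(x)-Lt$ and $|\lambda(x(1))-\lambda(x)|\le Lt/6$.

Write $F_j,s_j,\beta_j$ for the values at $x_j$, and $t_j=\|F_j\|/s_j$. By induction,
\[
\|F_{j+1}\|\le\tfrac12\beta_j\|F_j\|,\quad s_{j+1}\ge(1-\beta_j)s_j,\quad \beta_{j+1}\le\beta_j^2,\quad t_{j+1}\le\tfrac23\beta_jt_j\le\tfrac16t_j .
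\]
So $\beta_j\le4^{-2^j}$ and $s_j\ge2s_0/3$, and $x_j$ tends to a zero $\bar x$ of $F$ with $\|x_j-\bar x\|\le\frac65t_j\le\beta_j$. The total change of $\lambda(x_j)$ is at most $Lt_0$. Finally,
\[
\|x_{j+1}-\bar x\|\le\beta_jt_j=L\|F_j\|^2/s_j^3=O(\|x_j-\bar x\|^2).\qedhere
\]
\end{proof}

\subsection{Globalization}

Without symmetry, $F$ need not be a gradient, and a line search on $\theta$ can stall at a positive local minimum. We therefore add a second source of trial points. It is a short sweep of Gauss--Newton steps with prescribed lengths and mutually orthogonal directions. The use of orthogonal directions to keep the randomness of the data fresh is due to Subag \cite{Su}; see also \cite{MS}.

The sweep uses constants $\rho\in[1/2,1)$, $C_0\ge1$ and an integer $C_1\ge2$. They depend only on $m$ and are fixed in Section \ref{sec:count}. Put
\begin{gather*}
r_t=\rho^t,\qquad \omega_t=(1+r_t^2)^{-1/2},\qquad T=\min\{t: r_t^2\le n^{-8m-1}\},\\
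b=\max\{2(T+1),\lceil C_0\log n\rceil\},\qquad q=C_1b .
\end{gather*}
Thus $T$, $b$ and $q$ are of order $\log n$. Define shifts $\mu_t$ by $\mu_T=\mu$ and $\mu_t=\omega_t^{p-1}\mu_{t-1}$.

We hide $q$ equations from the sweep. Let $V=(V_1,V_2)\in\R^{n\times q}$ be a uniformly random matrix with orthonormal columns, where $V_1$ has $b$ columns. Let $\Pi=I-VV^T$, let $\widetilde G\in\R^{q\times n^p}$ be standard Gaussian, and define $\B\in\R^{[m,n]}$ through its $n\times n^p$ unfolding $B=\Pi A+V\widetilde G$. Here $A$ is the unfolding of $\A$, so that $P_\A(x)=Ax^{\otimes p}$. Note that $\Pi P_\B=\Pi P_\A$. Finally, let
\[
\Pi_t=I\ \text{ if } nr_t^2\ge b,\qquad \Pi_t=I-V_1V_1^T\ \text{ otherwise}.
\]

\begin{algorithm}[!htbp]
\caption{(An orthogonal Gauss--Newton sweep).}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Draw $y_0$ uniformly from $\mathbb B$ and put $e_0=y_0$.
\FOR{$t=0,\ldots,T-1$}
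\STATE Put $W_t=\{e_0,\ldots,e_t\}^\perp$, $f_t=P_\B(y_t)-\mu_ty_t$ and $J_t=P_\B'(y_t)-\mu_tI$.
\STATE Let $e_{t+1}$ minimize $\|\Pi_t(f_t+r_{t+1}J_te)\|$ over unit vectors $e\in W_t$.
\STATE Put $y_{t+1}=\omega_{t+1}(y_t+r_{t+1}e_{t+1})\in\mathbb B$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We define $W_T,f_T,J_T$ in the same way. Ties in Step 4 are broken by a fixed measurable rule that uses only the data of that subproblem. The subproblem reduces to a singular value decomposition and one scalar equation. If $n\le q+T+1$, we skip the construction of $V$ and $\B$ and put $y_T=y_0$.

\begin{algorithm}[!htbp]
\caption{(A global Newton method for general tensors).}\label{alg:main}
\begin{algorithmic}[1]
\STATE Given $x_0\in\mathbb B$, draw $V$ and $\B$ once.
\FOR{$k=0,1,\ldots$}
\IF{one of $x_0,\ldots,x_k$ is certified}
\STATE Put $x_{k+1}=x_k(1)$.
\ELSE
\STATE Run Algorithm \ref{alg:sweep}. The trial points are $x_k$, $y_0$, $y_T$ and, if $s(x_k)>0$, the points $x_k(2^{-i})$ for $0\le i\le T$.
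\STATE Let $x_{k+1}$ be a certified trial point if there is one, and otherwise a trial point with the least value of $\theta$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

One iteration of Algorithm \ref{alg:main} needs $O(\log n)$ Jacobian evaluations and matrix decompositions. Let $K\le\infty$ be the first $k$ for which $x_k$ is certified.

\begin{theorem}\label{th:global}
Let $\A\in\R^{[m,n]}$ and $x_0\in\mathbb B$ be arbitrary. The iterates of Algorithm \ref{alg:main} lie in $\mathbb B$, and $\theta(x_{k+1})\le\theta(x_k)$ for all $k\ne K-1$.
\begin{description}
\item[\rm(i)] If $\A$ has a $Z$-eigenvalue in $\Lambda$, then almost surely every accumulation point of $\{x_k\}$ is a $Z$-eigenvector with eigenvalue in the closure of $\Lambda$.
\item[\rm(ii)] If $\A$ has a nondegenerate $Z$-eigenvector with eigenvalue in $\Lambda$, then $K<\infty$ almost surely.
\item[\rm(iii)] If $K<\infty$, then all steps from $x_K$ on are unit Newton steps. The sequence converges $Q$-quadratically to a nondegenerate $Z$-eigenvector $\bar x$ with $\lambda(\bar x)\in\Lambda$, and $\|x_k-\bar x\|\le4^{-2^{k-K}}$ for $k\ge K$.
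\end{description}
\end{theorem}

\begin{proof}
Monotonicity and (iii) follow from Step 7 and Lemma \ref{le:local}. On the event $K=\infty$, the trial points $y_0$ are almost surely dense in $\mathbb B$. Then $\theta(x_k)\to\min_{\mathbb B}\theta$, which together with (iii) proves (i). Under the hypothesis of (ii), all points near the given eigenvector are certified, so $K=\infty$ has probability zero.
\end{proof}

\begin{corollary}
If $m$ or $n$ is odd and $\Lambda=\R$, then (i) applies to every tensor and (ii) to almost every tensor.
\end{corollary}

\begin{proof}
A $Z$-eigenvector is known to exist \cite{CS}. Indeed, otherwise $F$ is a tangent field without zeros, so $n$ is even. Moreover $P_\A/\|P_\A\|$ is then homotopic to the identity. Since even maps have even degree, $m$ is even as well. For each $x$, the linear map $\A\mapsto F(x)$ is onto $x^\perp$. By parametric transversality, all zeros of $F$ are nondegenerate for almost every $\A$.
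\end{proof}

If $m$ and $n$ are both even, there may be no $Z$-eigenpair. An example is $P_\A(x)=\|x\|^{m-2}Sx$ with $S$ skew-symmetric and invertible.

\section{The number of iterations for Gaussian tensors}\label{sec:count}

We now prove the main result.

\begin{theorem}\label{th:main}
For each $m\ge3$ there is $c_m>0$ with the following property. For every $\varepsilon>0$ there are $C$ and $n_0$, depending only on $m$ and $\varepsilon$, such that if $n\ge n_0$, $\A\in\R^{[m,n]}$ is standard Gaussian, $|\mu|\le c_m\sqrt n$ and $\Lambda\supset(\mu-1/n,\mu+1/n)$, then
\[
\Pr\big(K\le n^{C\log n}\big)\ge1-\varepsilon .
\]
The probability is over $\A$ and the choices of Algorithm \ref{alg:main}. The point $x_0$ is arbitrary and may depend on $\A$.
\end{theorem}

We first count the small singular values of a shifted Gaussian matrix. With this count we show that one sweep solves all but $q=O(\log n)$ of the equations. We then show that a fraction $n^{-O(\log n)}$ of the sweeps also solve the hidden equations.

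Given $V$, the matrices $B$ and $V^TA$ are independent and standard Gaussian. Hence $V$, $B$ and $V^TA$ are mutually independent. Below, $n$ is large, and $c,C$ denote positive constants that depend only on $m$ unless stated otherwise.

\subsection{Small singular values}

For a matrix $X$ and $\eta>0$, put $N_X(\eta)=\eta^2\tr(XX^T+\eta^2I)^{-1}$. This function is increasing, and $N_X(D\eta)\le D^2N_X(\eta)$ for $D\ge1$.

Estimates like the following are known for $a=0$ \cite{Sz}, and at polynomial scales for general $a$ \cite{BYY}. We need logarithmic scales, so we give a proof by the method of random characteristics \cite{SW}.

\begin{lemma}\label{le:count}
There are absolute constants $C_0,C$ such that the following holds. Let $X=aI+G$, with $G\in\R^{n\times n}$ standard Gaussian and $|a|\le\sqrt n/2$, and let $\kappa\ge C_0\log n$. With probability at least $1-n^{-2}$:
\begin{description}
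\item[\rm(a)] $N_X(\kappa/\sqrt n)\le C\kappa$;
\item[\rm(b)] if $\kappa\le n$, at least $\kappa$ singular values of $X$ are at most $C\kappa/\sqrt n$.
\end{description}
\end{lemma}

\begin{proof}
Part (a) is trivial for $\kappa>n$. Let $\kappa\le n$ and $\eta=\kappa/\sqrt n$. We first show that, with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:two}
c\kappa\le N_X(\eta)\le C\kappa .
\end{equation}
Choose $\eta_0>\sqrt{n-a^2}$ with $\eta_0-w_0=\eta$, where $w_0=n\eta_0/(a^2+\eta_0^2)$. Then $\sqrt{3n}/2\le\eta_0\le3\sqrt n$, so $c\sqrt n\le w_0\le C\sqrt n$.

Let $X_t$, $0\le t\le1$, be a matrix Brownian motion with $X_0=aI$ and $X_1=X$. Put
\[
Q_t=X_tX_t^T,\qquad R_t=(Q_t+\eta_t^2I)^{-1},\qquad w_t=\eta_t\tr R_t,\qquad d\eta_t=-w_t\,dt .
\]
For fixed $z$ and $R=(Q_t+zI)^{-1}$, It\^o's formula shows that $\tr R$ has drift
\[
(\tr R)^2-2z\,\tr R\,\tr R^2+2\tr(Q_tR^3).
\]
The motion of $\eta_t$ cancels the first two terms in $dw_t$, leaving
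\[
dw_t=2\eta_t\tr(Q_tR_t^3)\,dt-2\eta_t\tr(R_t^2X_t\,dX_t^T).
\]
The drift lies in $[0,2w_t/\eta_t^2]$, and the quadratic variation grows at rate at most $4w_t/\eta_t^3$. The process $\zeta_t=\eta_t-(1-t)w_t$ satisfies $\zeta_0=\eta$ and $d\zeta_t=-(1-t)\,dw_t$.

Stop when $w_t$ leaves $(w_0/2,2w_0)$ or $\zeta_t$ leaves $(\eta/2,2\eta)$. Until then, $\eta_t\ge\frac12(\eta+(1-t)w_0)$. Integration shows that the stopped process $w_t$ has total drift at most $C/\eta$ and quadratic variation at most $C/\eta^2$. For $\zeta_t$ the corresponding bounds are $C\log n/w_0$ and $C\log n/w_0^2$.

Since $w_0\eta\ge c\kappa$, the two drifts are below $w_0/4$ and $\eta/4$ if $C_0$ is large. By the exponential martingale inequality, we stop by time $1$ with probability at most $4\exp(-c\kappa^2/\log n)\le n^{-3}$. Otherwise $\eta_1=\zeta_1\in(\eta/2,2\eta)$ and $N_X(\eta_1)=\eta_1w_1$. This proves (\ref{eq:two}), and hence (a).

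Singular values above $D\eta$ contribute at most $2N_X(D\eta)/D^2\le2C\kappa/D$ to $N_X(\eta)$. For a large constant $D$, it follows that at least $c\kappa/2$ singular values are at most $D\eta$. Replacing $\kappa$ by $2\kappa/c$ gives (b). If $2\kappa/c>n$, use instead $\|X\|\le3\sqrt n$, which fails with exponentially small probability.
\end{proof}

\subsection{Analysis of one sweep}

\begin{lemma}\label{le:fresh}
On an enlarged probability space there is a filtration $({\cal F}_t)_{t\ge-1}$ such that $V$ is ${\cal F}_{-1}$-measurable, $e_t$ is ${\cal F}_{t-1}$-measurable, and $J_t$ agrees with a matrix $X_t$ on $W_t$, where
\begin{align*}
f_0&=-\mu_0y_0+\sigma_0g_0,& f_t&=\omega_t^p(f_{t-1}+r_tJ_{t-1}e_t)+\sigma_tg_t,\\
X_0&=-\mu_0I+\gamma_0G_0,& X_t&=\omega_t^{p-1}X_{t-1}+\gamma_tG_t .
\end{align*}
Here $g_t\in\R^n$ and $G_t\in\R^{n\times n}$ are standard Gaussian and ${\cal F}_t$-measurable, and are independent of each other and of ${\cal F}_{t-1}$. The numbers $\sigma_t\le Cr_t^2$ and $\gamma_t\ge r_t$ are deterministic. The matrix $(X_t+\mu_tI)/\sqrt p$ is standard Gaussian.
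\end{lemma}

\begin{proof}
In any orthonormal coordinates, the coefficients of $P_\B$ are independent centered Gaussians, with multinomial coefficients as variances. Let ${\cal F}_{-1}$ be generated by $V$ and $y_0$. At time $t$, reveal the part of $P_\B$ of degree at most one in the variables of $W_t$. This determines $f_t$ and $J_t|_{W_t}$, and hence $e_{t+1}$. By induction, given ${\cal F}_{t-1}$, the part of degree at least two in the variables of $W_{t-1}$ still has its original law.

Use coordinates that include $y_{t-1}$ and $e_t$, and let $w\in W_t$ be a unit vector. The vectors
\[
P_\B(y_{t-1}+r_te_t)-P_\B(y_{t-1})-r_tP_\B'(y_{t-1})e_t,\qquad
\big(P_\B'(y_{t-1}+r_te_t)-P_\B'(y_{t-1})\big)w
\]
involve disjoint sets of unrevealed coefficients, and so do the second vectors for different members $w$ of an orthonormal basis of $W_t$. Their entries have variances $(1+r_t^2)^p-1-pr_t^2$ and $p((1+r_t^2)^{p-1}-1)$. Homogeneity and $\mu_t=\omega_t^{p-1}\mu_{t-1}$ give the recursions on $W_t$, with
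\[
\sigma_t^2=1-\omega_t^{2p}(1+pr_t^2),\qquad \gamma_t^2=p(1-\omega_t^{2p-2})\qquad(t\ge1),
\]
and $\sigma_0=1$, $\gamma_0=\sqrt p$. Complete $G_t$ on $W_t^\perp$ by independent Gaussians, and include them in ${\cal F}_t$. The last assertion follows from $p\,\omega_t^{2p-2}+\gamma_t^2=p$.
\end{proof}

The next proposition is the key estimate. The new noise $g_t$ can be removed along the large singular directions. The old residual can be reduced along the small ones, because the new matrix $G_t$ couples it to all of them.

Put $\Delta=n^{-8m}$, and let $M_t$ be $\Pi_tJ_t$, regarded as a map from $W_t$ to the range of $\Pi_t$.

\begin{proposition}\label{pr:sweep}
There is $\rho\in[1/2,1)$, depending only on $m$, such that if $|\mu_0|\le\sqrt n/2$, then $\|\Pi_Tf_T\|\le\Delta$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
The constants in this proof do not depend on $\rho$. Put
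\[
\kappa_t=\max\{nr_t^2,b\},\qquad \eta_t=r_t\sqrt{\kappa_t}\le\kappa_t/\sqrt n,\qquad \delta_t=r_t\eta_t .
\]
By Lemma \ref{le:fresh}, $\Pi_tf_t=l_t+\sigma_t\Pi_tg_t$, where $l_t$ is ${\cal F}_{t-1}$-measurable. We have $\|l_0\|\le\delta_0$, and $\|l_{t+1}\|$ is at most the optimal value in Step 4. We show by induction that $\|l_t\|\le\Gamma\delta_t$ for a constant $\Gamma\ge1$, by constructing a competitor in Step 4. Fix $t$ and drop it from the notation.

By interlacing, deleting a column increases $N_X$ by at most one, and deleting a row does not increase it. So Lemma \ref{le:count}(a) gives, for any fixed $D\ge1$,
\begin{equation}\label{eq:NM}
N_M(D\eta)\le N_M(D\kappa/\sqrt n)\le N_X(D\kappa/\sqrt n)+T+1\le CD\kappa .
\end{equation}
Furthermore,
\begin{equation}\label{eq:soft}
\|Mw\|\le C\eta\|w\|\quad\text{on a subspace of $W$ of dimension at least }\kappa/2 .
\end{equation}
If $nr^2\ge b$, this follows from Lemma \ref{le:count}(b), since $W$ has codimension at most $T+1\le\kappa/2$. If $nr^2<b$, the kernel of $M$ has dimension at least $b-T-1\ge\kappa/2$.

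Let $u$ be an ${\cal F}_{t-1}$-measurable unit vector in the range of $\Pi_t$ with $l=\|l\|u$.

\emph{Removing the new noise.} Put $\xi=\sigma\Pi_tg$, $R=(MM^T+D^2\eta^2I)^{-1}$ and
\[
d_1=-M^TR\xi,\qquad \xi'=\xi+Md_1=D^2\eta^2R\xi .
\]
The vector $g$ is independent of $(M,u)$. Conditionally on them, (\ref{eq:NM}) gives
\[
\E\|d_1\|^2\le\sigma^2\tr R\le Cr^2/D,\qquad \E\|\xi'\|^2\le\sigma^2N_M(D\eta)\le CD\delta^2 .
\]
Fix $D$ so that the first bound is at most $r^2/64$. The linear maps $g\mapsto d_1$ and $g\mapsto\xi'$ have norms at most $Cr/\sqrt\kappa$ and $C\delta/\sqrt\kappa$. By Gaussian concentration, except with probability $Ce^{-c\kappa}$,
\[
\|d_1\|\le r/4,\qquad \|\xi'\|\le C\delta,\qquad |u^T\xi'|\le\delta/32 .
\]

\emph{Reducing the old residual.} Let $M^\circ=(I-uu^T)M$. Let $Z\subset W$ be spanned by eigenvectors for the $\lceil\kappa/2\rceil$ smallest eigenvalues of $(M^\circ)^TM^\circ$. By (\ref{eq:soft}), the norm of $M^\circ$ on $Z$ is at most $C\eta$.

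Given ${\cal F}_{t-1}$, the vector $M^Tu$ is independent of $M^\circ$ and is Gaussian with covariance $\gamma^2I$. A shift does not increase the Gaussian measure of a centered ball. So the projection of $M^Tu$ onto $Z$ has norm at least $\gamma\sqrt\kappa/4\ge\eta/4$, except with probability $e^{-c\kappa}$. Hence there is $d_2\in Z$ with
\[
\|d_2\|\le r/4,\qquad u^TMd_2=-\min\{\|l\|,\delta/16\}.
\]

\emph{Adjusting the length.} We have $\|d_1+d_2\|\le r/2\le r_{t+1}$ and $\dim Z\ge2$. So there is $d_3\in Z$ with $u^TMd_3=0$ and $\|d_3\|\le2r$ such that $\|d_1+d_2+d_3\|=r_{t+1}$.

The residual of this competitor is $l+\xi'+M(d_2+d_3)$. If $\|l\|\le\Gamma\delta$, its component along $u$ is at most $(\Gamma-1/32)\delta$ in absolute value. Its component orthogonal to $u$ has norm at most $C_2\delta$, where $C_2$ depends only on $m$. Choose $\Gamma$, and then $\rho\in[1/2,1)$, so that
\[
(\Gamma-1/32)^2+C_2^2\le(\Gamma-1/64)^2,\qquad \Gamma-1/64\le\rho^3\Gamma .
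\]
Since $\delta_{t+1}\ge\rho^3\delta_t$, we obtain $\|l_{t+1}\|\le\Gamma\delta_{t+1}$.

The total failure probability is $O(T(n^{-2}+e^{-cb}))=o(1)$. Finally, $\|g_T\|\le2\sqrt n$ with probability $1-o(1)$, and then $\|\Pi_Tf_T\|\le Cr_T^2\sqrt n\le\Delta$.
\end{proof}

We fix this $\rho$ and put
\[
\alpha=\prod_{t\ge1}\omega_t>0,\qquad c_m=\alpha^{p-1}/2 .
\]
Then $|\mu|\le c_m\sqrt n$ implies $|\mu_t|\le\sqrt n/2$ for all $t$. Also, every sweep satisfies
\begin{equation}\label{eq:overlap}
y_T^Ty_0=\omega_1\cdots\omega_T\ge\alpha .
\end{equation}

\begin{proposition}\label{pr:adm}
For suitable constants $C_1$ and $C_3$, with probability $1-o(1)$ the point $y=y_T$ is \emph{admissible}, meaning that
\begin{align}
&\|\Pi(P_\B(y)-\mu y)\|\le\Delta,\qquad \|V^Ty\|^2\le C_3q/n,\label{eq:adm1}\\
&\|(I-yy^T)(P_\B'(y)-\mu I)^Tz\|\ge\|z\|/n\quad\text{for all $z$ in the range of }\Pi.\label{eq:adm2}
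\end{align}
\end{proposition}

\begin{proof}
The first bound follows from Proposition \ref{pr:sweep}. Let $t_1$ be the first $t$ with $nr_t^2<b$. The point $y_{t_1}$ is independent of $V$, so $\|V^Ty_{t_1}\|^2\le2q/n$ with probability $1-o(1)$. Together with $\|y_T-y_{t_1}\|\le\sum_{t>t_1}r_t\le C\sqrt{b/n}$, this gives the second bound.

By (\ref{eq:NM}) at $t=T$, at most $C_4b$ eigenvalues of $M_TM_T^T$ are below $b^2/n$, for an integer constant $C_4$. Let the columns of $Y$ be orthonormal eigenvectors for the $C_4b$ smallest eigenvalues, and take $C_1=1+4C_4$.

The sweep does not use $V_2$. Hence $V_2^TY$ is distributed as the first $4C_4b$ rows of $G(G^TG)^{-1/2}$, where $G\in\R^{(n-b)\times C_4b}$ is standard Gaussian. With probability $1-o(1)$, these rows of $G$ have smallest singular value at least $\sqrt{C_4b}/2$, and $\|G\|\le2\sqrt n$. Then $\|V_2^TYv\|\ge\|v\|/\sqrt n$ for all $v$.

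Write a unit vector $z$ in the range of $\Pi$ as $Yv+z'$ with $Y^Tz'=0$. From $V_2^Tz=0$ we get $\|z'\|\ge\|v\|/\sqrt n$, and so $\|z'\|\ge1/\sqrt{2n}$. Therefore $\|M_T^Tz\|\ge b\|z'\|/\sqrt n\ge1/n$. Since $W_T\subset y^\perp$, this proves (\ref{eq:adm2}).
\end{proof}

\subsection{The hidden equations}

By Proposition \ref{pr:adm} and Markov's inequality, the pair $(\B,V)$ has the following two properties with probability $1-o(1)$: $\|\B\|_F\le2n^{m/2}$, and a sweep ends at an admissible point with conditional probability at least $1/2$. Fix such a pair. The only remaining randomness in $\A$ is the standard Gaussian matrix
\[
V^TA=(Z_1+Z_2)/\sqrt2,
\]
which we represent through independent standard Gaussian $Z_1,Z_2\in\R^{q\times n^p}$. Put $\varphi(y)=y^{\otimes p}$, a unit vector.

We use the following result of Sankar, Spielman and Teng \cite{SST}. If $S\in\R^{q\times q}$ is fixed, $G$ is standard Gaussian and $\sigma\ge1$, then the smallest singular value of $S+\sigma G$ is at most $t$ with probability at most $2.35\,t\sqrt q$.

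\begin{lemma}\label{le:cert}
For each admissible $y$ there is an event $D_y$ with
\[
\Pr\big(D_y\mid Z_1,Z_2\varphi(y)\big)\le3\sqrt q/n
\]
and the following property. If $D_y$ does not occur, $\|\A\|_F\le2n^{m/2}$ and $\|V^T(P_\A(y)-\mu y)\|\le\Delta$, then $y$ is certified.
\end{lemma}

\begin{proof}
Define ${\cal J}(v,t)=(P_\A'(y)-\mu I)v-ty$ on $y^\perp\times\R$. The map $\Pi{\cal J}$ depends only on $(\B,V,y)$. By (\ref{eq:adm2}), its kernel $N$ has dimension $q$, and its nonzero singular values are at least $1/n$. By (\ref{eq:adm1}), $\|\Pi y\|\ge1/2$. With the bound on $\|\B\|_F$, this gives $\|v\|\ge n^{-m}\|(v,t)\|$ on $N$.

Parametrize $N$ by $v$. The derivative of $Z_2\varphi$ at $y$ along $y^\perp$ has independent $N(0,p)$ entries and is independent of $Z_2\varphi(y)$. So, given $Z_1$ and $Z_2\varphi(y)$, the map $V^T{\cal J}|_N$ has the form $S+\sqrt{p/2}\,G$. Let $D_y$ be the event that this matrix has a singular value at most $1/n$. Outside $D_y$, we have $\|V^T{\cal J}z\|\ge n^{-m-1}\|z\|$ on $N$.

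Now assume the three hypotheses. Then $\|{\cal J}\|\le n^m$ and $L\le n^m$. For $z=z'+z''$ with $z'\in N$ and $z''\perp N$,
\[
\|z''\|\le n\|{\cal J}z\|,\qquad \|z'\|\le n^{m+1}\big(\|{\cal J}z\|+n^m\|z''\|\big).
\]
Hence $\|z\|\le3n^{2m+2}\|{\cal J}z\|$. Taking $t=y^T(P_\A'(y)-\mu I)v$ shows that $U_y^T(P_\A'(y)-\mu I)U_y$ has smallest singular value at least $n^{-2m-2}/3$.

Since $\|P_\A(y)-\mu y\|\le2\Delta$, both $\|F(y)\|$ and $|\lambda(y)-\mu|$ are at most $2\Delta$. It follows that $s(y)\ge n^{-2m-3}$, $\beta(y)\le2n^{6-3m}$ and $L\|F(y)\|/s(y)\le2n^{3-5m}$. So $y$ is certified.
\end{proof}

Let $\pi$ be the law of $y_T$, conditioned on admissibility. It does not depend on $Z_1,Z_2$. We shall apply the second moment method to points drawn from $\pi$. Two such points may be correlated, so we first tilt $\pi$. This device is in the spirit of Eldan's low-entropy decompositions \cite{El}.

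\begin{lemma}\label{le:tilt}
For each $\tau>0$ there are a probability measure $\nu\le e^{4\tau}\pi$ and a unit vector $w\in\R^{n^p}$ such that, for all unit vectors $v\perp w$ and all $t>0$,
\[
\nu\{y:|v^T\varphi(y)|>t\}\le2e^{-\tau t^2}.
\]
Moreover, $\nu\{y:|w^T\varphi(y)|\ge1-\alpha^2/32\}\le4e^{4\tau-\alpha^2n/8}$.
\end{lemma}

\begin{proof}
The function $v\mapsto\log\int e^{2\tau v^T\varphi}\,d\pi-\tau\|v\|^2$ attains its maximum at some $\bar v$. Let $d\nu$ be proportional to $e^{2\tau\bar v^T\varphi}\,d\pi$. Stationarity gives $\bar v=\int\varphi\,d\nu$, so $\|\bar v\|\le1$ and $\nu\le e^{4\tau}\pi$. Choose a unit vector $w$ with $\bar v=\|\bar v\|w$. For $v\perp w$, comparing the values at $\bar v+v$ and $\bar v$ gives
\[
\int e^{2\tau v^T\varphi}\,d\nu\le e^{\tau\|v\|^2}.
\]
Chernoff's bound proves the first claim.

Suppose $y$ and $y'$ both lie in the set of the second claim. Then $\|\varphi(y)\pm\varphi(y')\|\le\alpha/2$ for one sign. Hence $|y^Ty'|\ge|y^Ty'|^p\ge1-\alpha^2/8$, that is, $\|y\pm y'\|\le\alpha/2$ for one sign. Fix $y'$. By (\ref{eq:overlap}), a sweep that ends in this set has $|y_0^Ty'|\ge\alpha/2$. This has probability at most $2e^{-\alpha^2n/8}$. Conditioning on admissibility at most doubles it.
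\end{proof}

\begin{proposition}\label{pr:hit}
For every $\varepsilon>0$ there is $C_5=C_5(m,\varepsilon)$ such that, with probability at least $1-\varepsilon/2$ over $Z_1,Z_2$,
\[
\pi\{y:y\text{ is certified}\}\ge e^{-C_5\log^2n}.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{le:tilt} with $\tau=\tau_0q^2$, where the constant $\tau_0\ge1$ is chosen below. Write
\[
\varphi(y)=(w^T\varphi(y))\,w+\chi(y)\psi(y),\qquad \chi(y)\ge0,\quad \|\psi(y)\|=1,\quad \psi(y)\perp w .
\]
By the lemma, there is a constant $\chi_0>0$ with $\nu\{\chi<\chi_0\}=o(1)$. The vector $\xi=Z_1w$ is independent of the process $Z_1\psi(\cdot)$. Put
\[
S=\{y\text{ admissible}:\ \chi(y)\ge\chi_0,\ \|Z_2\varphi(y)\|^2\le2q\}.
\]
Since $q\to\infty$, Markov's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:env}
\nu(S)\ge3/4,\qquad \|\xi\|^2\le2q .
\end{equation}

For $y\in S$ define
\[
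a(y)=\frac{\sqrt2\,\mu V^Ty-Z_2\varphi(y)-(w^T\varphi(y))\,\xi}{\chi(y)},\qquad
E_y=\{\|Z_1\psi(y)-a(y)\|\le\Delta\}.
\]
On $E_y$ we have $\|V^T(P_\A(y)-\mu y)\|\le\Delta$. Let $p_y=\Pr(E_y\mid\xi,Z_2)$, which depends only on $\xi$ and $Z_2\varphi(y)$. By (\ref{eq:adm1}) and (\ref{eq:env}), $\|a(y)\|^2\le Cq$. Therefore
\begin{equation}\label{eq:py}
p_y\ge(\Delta/\sqrt q)^qe^{-Cq}\ge e^{-Cq^2}.
\end{equation}

Consider
\[
Y=\int_S\frac{1_{E_y}}{p_y}\,d\nu(y),
\]
and condition on $(\xi,Z_2)$ satisfying (\ref{eq:env}). Then $\E Y=\nu(S)\ge3/4$. For $y,y'\in S$ let $\varrho=\psi(y)^T\psi(y')$. The joint density of $Z_1\psi(y)$ and $Z_1\psi(y')$ at $(z,z')$, divided by the product of the marginal densities, is
\[
(1-\varrho^2)^{-q/2}\exp\left(\frac{2\varrho z^Tz'-\varrho^2(\|z\|^2+\|z'\|^2)}{2(1-\varrho^2)}\right).
\]
So $\Pr(E_y\cap E_{y'})/(p_yp_{y'})\le e^{Cq|\varrho|}$ if $|\varrho|\le1/2$. For all $\varrho$, this ratio is at most $e^{Cq^2}$ by (\ref{eq:py}).

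Since $\varrho=\psi(y')^T\varphi(y)/\chi(y)$, Lemma \ref{le:tilt} shows that the pairs in $S\times S$ with $|\varrho|>t$ have $\nu\otimes\nu$-measure at most $2e^{-\tau\chi_0^2t^2}$. Hence
\[
\operatorname{Var}Y\le\int_0^\infty2Cq\,e^{Cqt-\tau\chi_0^2t^2}\,dt+2e^{Cq^2-\tau\chi_0^2/4}
\le\frac{C'}{\sqrt{\tau_0}}+2e^{(C-\tau_0\chi_0^2/4)q^2},
\]
where $C,C'$ do not depend on $\tau_0$. For large $\tau_0=\tau_0(m,\varepsilon)$, Chebyshev's inequality gives $Y\ge1/2$ with conditional probability at least $1-\varepsilon/4$.

It remains to discard the points at which $D_y$ occurs. Remove the conditioning and put
\[
Y'=\int_S\frac{1_{E_y}1_{D_y}}{p_y}\,d\nu(y).
\]
For fixed $y$, the variable $1_S(y)1_{E_y}/p_y$ has mean at most one and is a function of $Z_1$ and $Z_2\varphi(y)$. By Lemma \ref{le:cert}, $\E Y'\le3\sqrt q/n$. So $Y'\le1/4$ with probability $1-o(1)$.

We may also require that $\|\B\|_F^2\le2n^m$ for the fixed pair $(\B,V)$, since this has probability $1-o(1)$. Then $\|\A\|_F^2\le\|\B\|_F^2+\|V^TA\|_F^2\le4n^m$ with probability $1-o(1)$.

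On the intersection of these events, $Y-Y'\ge1/4$. By Lemma \ref{le:cert} and (\ref{eq:py}), the certified points have $\nu$-measure at least $e^{-Cq^2}/4$. Their $\pi$-measure is therefore at least $e^{-(4\tau_0+C)q^2}/4$, and $q=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Propositions \ref{pr:adm} and \ref{pr:hit}, the following holds with probability at least $1-\varepsilon/2-o(1)$ over $(\A,\B,V)$: a sweep ends at a certified point with conditional probability at least $\frac12e^{-C_5\log^2n}$. Given $(\A,\B,V)$, the sweeps are independent and do not involve $x_0$. So one of the first $\lceil ne^{C_5\log^2n}\rceil$ sweeps ends at a certified point, except with probability at most $e^{-n/2}$. By Step 7 of Algorithm \ref{alg:main}, this number bounds $K$.
\end{proof}

\section{Conclusion}\label{sec:con}

Global and quadratic convergence of a feasible Newton method, with unit steplengths, needs neither symmetry nor a second order sufficient condition. This answers the question of \cite{LBX} by a randomized method. For Gaussian tensors, the global phase lasts $n^{O(\log n)}$ iterations with high probability, even when the eigenvalue is prescribed. The bound is quasi-polynomial, and we have not proved a polynomial one. The factor $\log n$ in the exponent comes from the $O(\log n)$ directions that a sweep uses up. The result is theoretical: the constants have not been optimized, and no numerical experiments are reported. It would also be interesting to determine the largest possible value of $c_m$.

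\end{document}
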